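# The Cost of Beating 1 − 1/e in Submodular Datastore Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-device language model can be enhanced by nearest neighbor search over a size-limited datastore. Ding et al. (KDD 2024) select this datastore by maximizing a submodular form of the log-likelihood, in which the retrieval normalizer is a constant, and obtain a ratio close to $1-1/e$. We determine the worst-case cost of improving that ratio for their objective. The cost is governed by a parameter $\ell$ that equals the base model's largest token loss, up to an additive constant.

We first prove that any constant improvement is NP-hard, even on datastores of $N$ pairs with $\ell=O(\sqrt{\log N})$. For Euclidean distance in any dimension, we then give a randomized algorithm with ratio $e/(e+1)-\epsilon\approx0.731-\epsilon$ and running time $\exp(\exp(O_\epsilon(1+\ell^2)))$ times a polynomial. Under the randomized Exponential Time Hypothesis, both the double exponential and the square are necessary. Under that hypothesis and for Euclidean distance, the polynomial-time threshold for beating $1-1/e$ therefore lies at $\ell=\Theta(\sqrt{\log\log N})$.

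**Keywords:** Datastore Subset Selection; Submodular Maximization; Hardness of Approximation

## 1 Introduction

A $k$NN language model [17] mixes a base model's prediction with tokens retrieved from a datastore. Ding et al. [9] fill this datastore with a user's past conversations with a cloud model and keep a subset small enough for a mobile device. After replacing the retrieval normalizer by a constant, they show that the log-likelihood gain is monotone and submodular. Under two assumptions on marginal gains, their greedy design has expected ratio $1-1/e$, less two small error terms.

For general submodular functions, this ratio is optimal unless P = NP [14]. The datastore objective, however, is a sum of logarithms of kernel sums over Euclidean keys. It resembles a coverage function only when one nearby key outweighs both the base model and all distant keys together. The usual embeddings of hard coverage instances place all unrelated keys at about the same distance. They therefore need base probabilities that are polynomially small in the datastore size. This leaves open whether a better base model makes selection easier.

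We show that it does, and we find the exact order of the dependence on the token loss. Both bounds come from one geometric fact. Lipschitz random partitions of Euclidean space can keep points at distance $\Delta$ together with probability decaying like $e^{-\Theta(\Delta^2)}$, whereas the kernel decays only like $e^{-\Delta}$. Our algorithm uses this difference to isolate groups of $e^{O(\ell^2)}$ selected keys. Our lower bound shows that a group of this size, arranged as a hypercube of dimension $\Theta(\ell^2)$, can hold a hard instance.

Our contributions, all for the constant-normalizer objective of [9], are as follows:

- We reduce 3SAT instances of size $n$ to datastores with $\ell=O(\sqrt{\log n})$ and gap arbitrarily close to $1-1/e$ (Theorem 1). This holds for Euclidean distance and for its square.
- For Euclidean distance, we attain ratio $e/(e+1)-\epsilon$ in time $\exp(\exp(O_\epsilon(1+\ell^2)))$ times a polynomial (Theorem 2).
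- Under the randomized Exponential Time Hypothesis, these bounds match up to the constant multiplying $\ell^2$ (Corollary 1).

## 2 Background and Problem

The full datastore has $N$ pairs $(z_i,y_i)$, each consisting of a key vector and a target token. Let $p_i>0$ be the base model's probability of the $i$-th target. Equation 4 of [9] scores that target, given a subset $S$, by

$$(1-\alpha)p_i+\alpha c\sum_{j\in S:\,y_j=y_i}e^{-d(z_i,z_j)},$$

where $\alpha\in(0,1)$ and $c>0$ are fixed. Write

$$\phi(x)=\log(1+x),\qquad w_i=\frac{\alpha c}{(1-\alpha)p_i},\qquad a_{ij}=w_i\,\mathbb 1_{y_i=y_j}\,e^{-d(z_i,z_j)}.$$

Given a size limit $L\ge1$ as part of the input, the problem is to maximize the gain over the empty datastore:

$$f(S)=\sum_{i=1}^N\phi\Big(\sum_{j\in S}a_{ij}\Big),\qquad |S|\le L. \tag{1}$$

We denote the optimum by OPT. The function $d$ is Euclidean distance in the main text of [9] and a scaled squared distance in their implementation. Our parameter is

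$$\ell=\max_i\phi(w_i)=\max_i\log(1/p_i)+O(1).$$

Selecting the pair with the largest $w_i$ shows that $\mathrm{OPT}\ge\ell$. Ratios of randomized algorithms are in expectation. The *randomized Exponential Time Hypothesis* (rETH) says that 3SAT on $v$ variables has no bounded-error algorithm with running time $2^{o(v)}$. Every clause below has three distinct variables.

We use five published facts.

- **F1 (Isoperimetry [15]).** A set $P$ of hypercube vertices spans at most $\frac12|P|\log_2|P|$ edges.
- **F2 (Assignment testers [10]).** For every $\delta>0$ there are $\gamma>0$ and a polynomial-time map from Boolean circuits to 3CNFs over the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\delta$ from every accepted input, each extension violates at least a $\gamma$ fraction of the clauses.
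- **F3 (Parallel repetition [22]).** Draw $R$ independent uniform clauses of a 3CNF and one uniform variable from each. One player sees the clauses and returns a satisfying assignment for each. The other sees the variables and returns their values. They win if the answers agree. For all $\gamma,\gamma'>0$ there is $R$ such that, if every assignment violates at least a $\gamma$ fraction of the clauses, they win with probability at most $\gamma'$.
- **F4 (Dimension reduction [13]).** For fixed $\eta>0$, any $N$ Euclidean points can be mapped in deterministic polynomial time to $O(\log N)$ dimensions, with every distance multiplied by a factor in $[1,1+\eta]$.
- **F5 (Pipage rounding [7]).** Let $f$ be submodular and let $x\in[0,1]^N$ have sum at most $L$. In polynomial time, $x$ can be rounded to a random set of size at most $L$ whose expected value is at least that of including each $j$ independently with probability $x_j$.

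## 3 Lower Bound for Datastore Subset Selection

We turn a formula into constraints on a hypercube, then into a coverage instance, and finally into a datastore. Fix a 3CNF with at most $n$ variables and at most $n$ clauses, where $n$ is sufficiently large. Let $k$ be the least multiple of 4 with $2^{k^2/4}\ge n$, so that $k=\Theta(\sqrt{\log n})$. Put

$$\tau=2^k,\qquad b=3\tau,\qquad \theta=\tau^{12},\qquad q=\tau^{15}.$$

Let $\mathbb F$ be a prime field of order between $q$ and $2q$. We regard $[q]=\{0,\dots,q-1\}$ and $H=\{0,\dots,\tau-1\}$ as subsets of $\mathbb F$.

### 3.1 Constraints on a Hypercube

**Certificates.** We begin with a standard arithmetization [3, 6]. Name the clauses by distinct points of $H^{k/4}$, and do the same for the variables. For a point $C\in H^{k/4}$, let $\delta_C$ be its indicator polynomial on $H^{k/4}$, with individual degrees below $\tau$.

Let $v(C,s)$ be the $s$-th variable of clause $C$, and let $\beta(C,s)\in\{0,1\}$ be the value making that literal true. Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the Lagrange basis at $1,2,3$. Define $Z(x)=\prod_{h\in H}(x-h)$ and

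$$\Psi(u,v,X,Y)=\sum_{C}\sum_{s=1}^3\delta_C(u)\,\delta_{v(C,s)}(v)\,\Lambda_s(X)\,\big(Y-\beta(C,s)\big).$$

A *certificate* is a tuple $(F,G,Q_1,\dots,Q_{k/2})$ of polynomials in $x=(u,v)$, with individual degrees at most $b$, such that $F$ depends only on $u$, $G$ depends only on $v$, and

$$\Psi(x,F,G)=\sum_{i=1}^{k/2}Z(x_i)\,Q_i. \tag{2}$$

A certificate exists exactly when the formula is satisfiable. Given a satisfying assignment, let $G$ interpolate it and let $F$ interpolate the position of a true literal in each clause, both with individual degrees below $\tau$. Then $\Psi(x,F,G)$ has individual degrees at most $b$ and vanishes on $H^{k/2}$. Successive division by the $Z(x_i)$ yields the $Q_i$ and leaves remainder zero.

Conversely, equation 2 gives $\Lambda_s(F(C))\,(G(v(C,s))-\beta(C,s))=0$ for all $C$ and $s$. Since $\sum_s\Lambda_s=1$, the values of $G$ make some literal of every clause true.

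**Constraints.** Identify $[q]^k$ with $\{0,1\}^{15k^2}$ by writing each coordinate in binary. A *label* at $x\in[q]^k$ contains, for every $I\subseteq\{1,\dots,k\}$ of size $k/2$ and every $i\in I$, a tuple $A_{I,i}$ of $k/2+2$ univariate polynomials of degree at most $b$. The label is *valid* if the following hold for every $I$:

1. The vector $A_{I,i}(x_i)$ is the same for all $i\in I$.
2. Read as the values of $(F,G,Q_1,\dots,Q_{k/2})$, this vector satisfies equation 2 at the point $x_I$.
3. The $G$-entry of $A_{I,i}$ is constant when $i$ is in the first half of $I$. The $F$-entry is constant when $i$ is in the second half.

Consider a hypercube edge that flips a bit of coordinate $i$. It is *satisfied* if both of its labels are valid and they agree on $A_{I,i}$ for all $I\ni i$.

The reduction precomputes the six coefficients of each $\Psi(x_I,\cdot,\cdot)$. Hence labels and edge circuits have size $2^{O(k)}$, and the whole system is built in time $2^{O(k^2)}=n^{O(1)}$.

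**Lemma 1.** *If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling violates more than $1/60$ of the edges.*

The proof is in Appendix A.1. The essential feature is that the logarithm of the label length is only of the order of the square root of the dimension.

### 3.2 Coverage with Hypercube Locations

The standard reductions from constraint systems to maximum coverage can be carried out locally. Appendix A.2 verifies this and proves the following.

**Lemma 2.** *For every $\epsilon>0$ there are integers $t,R$ such that the following holds for every constant $\eta>0$. In polynomial time, one can build a coverage instance with sets $\mathcal S$, elements $\mathcal E$, and budget $L\le|\mathcal S|\le\eta|\mathcal E|$. Every set and element has a location in $\{0,1\}^M$, where $M=15Rk^2$, and:*

1. *Each element lies in at most $t$ sets, all located within Hamming distance $R$ of it.*
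2. *Each location holds $2^{O(k)}$ sets and elements.*
3. *If the formula is satisfiable, $L$ sets cover $\mathcal E$. Otherwise, any $L$ sets cover at most a $1-1/e+\epsilon/2$ fraction.*

### 3.3 Construction of the Hard Datastore

**Theorem 1.** *Fix $\epsilon>0$, and let $d$ be Euclidean distance or its square. There are a constant $C$ and a polynomial-time reduction from the formula to an instance of equation 1 and a number $\Gamma>0$ such that:*

- *$\ell\le C\sqrt{\log n}$, and the keys have dimension $O(\log n)$;*
- *if the formula is satisfiable, then $\mathrm{OPT}\ge\Gamma$;*
- *otherwise, $\mathrm{OPT}\le(1-1/e+\epsilon)\Gamma$.*

*The instance can be padded to any larger $N$ while keeping these properties.*

*Proof.* Apply Lemma 2, with a small $\eta$ chosen after $t$ and $R$. We create one pair for each set and each element, all with the same token.

*Keys.* The *tag* of a set is its own standard basis vector. The tag of an element has a one for each set containing it, and further ones in private coordinates, for a total of $2t$. Thus an element's tag has Hamming distance $2t-1$ from the tags of its sets, and at least $2t$ from every other tag.

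Concatenate each location with $B$ copies of the tag, divide by $\sqrt{2tB}$, and apply F4. Let $D_{ij}$ be the value of $d$ on the resulting points. Put $\rho=\sqrt{1-1/(2t)}$ for Euclidean distance and $\rho=1-1/(2t)$ for its square. For a large constant $B$ and a small enough distortion:

- (a) $\rho\le D_{ij}\le\rho+\eta$ if element $i$ belongs to set $j$.
- (b) $D_{ij}\ge1$ for every other $j\ne i$, if $i$ is an element.
- (c) $D_{ij}\ge\sqrt h/(2tB)$ if the locations of $i$ and $j$ have Hamming distance $h$.

*Contribution of distant keys.* For $1\le h\le M$ we have $\binom Mh\le(eM/h)^h\le e^{2\sqrt{Mh}}$. If $\eta\lambda\ge4tB\sqrt M$, property (c) gives

$$\sum_j e^{-\eta\lambda D_{ij}}\le 2^{O(k)}\sum_{h=0}^M\binom Mh e^{-2\sqrt{Mh}}\le2^{O(k)}(M+1).$$

Since $\sqrt M=O(k)$, we can choose a perfect square $\lambda=O(k)$ with $\eta\lambda\ge2$ and

$$\sum_j e^{-\eta\lambda D_{ij}}\le e^{\eta\lambda}\quad\text{for all }i. \tag{3}$$

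Rescale the keys so that $d(z_i,z_j)=\lambda D_{ij}$. Give all pairs the same base probability, chosen so that $e^\lambda\le w_i\le2e^\lambda$. Then $\ell\le\lambda+\log3=O(\sqrt{\log n})$.

For a subset $S$, put $D_i=\min_{j\in S}D_{ij}$. By equation 3,

$$e^{\lambda(1-D_i)}\le\sum_{j\in S}a_{ij}\le 2e^{\lambda-(1-\eta)\lambda D_i+\eta\lambda}\le2e^{\lambda(1-D_i)_++2\eta\lambda}.$$

Consequently,

$$\lambda(1-D_i)_+\le\phi\Big(\sum_{j\in S}a_{ij}\Big)\le\lambda(1-D_i)_++3\eta\lambda. \tag{4}$$

*Gap.* If the formula is satisfiable, selecting a cover gives at least $\Gamma=\lambda(1-\rho-\eta)|\mathcal E|$.

Suppose it is not, and let $|S|\le L$. At most $2\eta|\mathcal E|$ pairs are sets or selected elements, and each contributes at most $2\lambda$. An unselected element has $D_i\ge\rho$, and has $D_i\ge1$ unless a selected set covers it. Equation 4 gives

$$f(S)\le\lambda|\mathcal E|\big((1-\rho)(1-1/e+\epsilon/2)+7\eta\big).$$

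*Padding.* Add pairs with a second token and the same base probability. Space their keys so widely that their off-diagonal entries $a_{ij}$ sum to at most 1. They add at most $L\ell+1\le2\eta\lambda|\mathcal E|$ to the value of any feasible subset. Since $\rho<1$ does not depend on $\eta$, a small enough $\eta$ completes the proof. □

**Corollary 1.** *Fix $\epsilon>0$ and either distance. For attaining ratio $1-1/e+\epsilon$ on equation 1:*

1. *For every $\delta>0$, the task is NP-hard on instances with $\ell\le\delta\sqrt{\log N}$.*
2. *Under rETH, for some $\delta>0$, it cannot be done in time $\exp(e^{\delta\ell^2})$ times a polynomial.*
3. *Under rETH, for some $C'$, it cannot be done in polynomial time on instances with $\ell\le C'\sqrt{\log\log N}$.*

*Proof.* Apply Theorem 1 with $\epsilon/2$. An algorithm with the stated ratio distinguishes the two cases, after a constant number of repetitions if it is randomized. For part 1, pad to $N\ge n^{C^2/\delta^2}$. For part 2, take $\delta=1/(4C^2)$. For part 3, pad to $N=\lceil\exp(n^{1/4})\rceil$ and take $C'=2C$.

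In the last two cases, the formula would be decided in time $\exp(O(n^{1/4}))$. A formula on $v$ variables has $O(v^3)$ distinct clauses, so this contradicts rETH. □

## 4 Design of a Matching Selection Algorithm

In this section, $d$ is Euclidean distance and $d_{ij}=d(z_i,z_j)$. Fix $\epsilon\in(0,1)$, put $\eta=\epsilon/4$, and let $O$ be an optimal subset. We compute two candidate subsets. The first is accurate for targets supported by many weak keys, and the second serves targets that rely on one strong key.

### 4.1 Selection by Concave Relaxation

For $x\in[0,1]^N$, let the $P_j$ be independent Poisson variables with means $x_j$. Put $\Phi(x)=\sum_i\mathbb E\,\phi(\sum_ja_{ij}P_j)$. The identity $\phi(X)=\int_0^\infty(1-e^{-tX})\,e^{-t}\,dt/t$ gives

$$\Phi(x)=\sum_i\int_0^\infty\Big(1-\exp\Big(-\sum_jx_j(1-e^{-ta_{ij}})\Big)\Big)\frac{e^{-t}}t\,dt. \tag{5}$$

Hence $\Phi$ is concave, as in the Poisson rounding of [12]. Its partial derivatives are at most $N\ell$. Numerical integration and projected gradient ascent therefore maximize it subject to $\sum_jx_j\le L$, within $\eta\ell$, in time $\mathrm{poly}(N,e^\ell,1/\eta)$.

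With Bernoulli variables in place of Poisson variables, the exponential in equation 5 becomes $\prod_j(1-x_j(1-e^{-ta_{ij}}))$, which is no larger. Thus F5 yields a feasible $S_1$ with

$$\mathbb E f(S_1)\ge\Phi(\mathbb 1_O)-\eta\,\mathrm{OPT}. \tag{6}$$

The loss in passing from $f(O)$ to $\Phi(\mathbb 1_O)$ is controlled by each target's strongest key.

**Lemma 3.** *Let nonnegative numbers $a_j$ have sum $X$ and maximum $a>0$. Let the $P_j$ be independent Poisson variables with mean 1. Then*

$$\phi(X)-\mathbb E\,\phi\Big(\sum_ja_jP_j\Big)\le\min\Big\{\frac{\phi(a)}e,\ a\,\phi(X),\ \frac{2a}X\,\phi(X)\Big\}.$$

*Proof.* Put $\nu=X/a\ge1$, $y=1-e^{-ta}$, and $u=\nu y\le tX$. Concavity gives $\sum_j(1-e^{-ta_j})\ge u$. The left side is therefore at most the integral of $e^{-u}-(1-y)^\nu$ against $e^{-t}dt/t$. By the mean value theorem for the $\nu$-th power and the inequality $e^y\ge1+y$,

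$$e^{-u}-(1-y)^\nu\le\nu e^{-u}\big(1-(1-y)e^y\big)\le\nu y^2e^{-u}=y\,ue^{-u}=\frac{u^2e^{-u}}\nu.$$

We have $ue^{-u}\le1/e$, $ue^{-u}\le1-e^{-u}$, and $u^2e^{-u}\le2(1-e^{-u})$. So the last expression is at most each of

$$y/e,\qquad ta\,(1-e^{-tX}),\qquad 2(1-e^{-tX})/\nu.$$

Their integrals are $\phi(a)/e$, $aX/(1+X)\le a\phi(X)$, and $2\phi(X)/\nu$. □

Let $X_i=\sum_{j\in O}a_{ij}$ and $a_i^*=\max_{j\in O}a_{ij}$, with the maximum attained at $o(i)$. Call $i$ *anchored* if $a_i^*\ge\eta\max(1,X_i)$, and put

$$V=\sum_{i\text{ anchored}}\phi(a_i^*)\le\mathrm{OPT}.$$

In Lemma 3, an anchored target loses at most $\phi(a_i^*)/e$, and any other target loses at most $2\eta\phi(X_i)$. Equation 6 becomes

$$\mathbb Ef(S_1)\ge(1-3\eta)\,\mathrm{OPT}-V/e. \tag{7}$$

### 4.2 Selection within Random Cells

We next find a subset with value nearly $V$. Put $r=\ell+\log(1/\eta)\ge1$. Since $a_i^*\le w_i\le e^\ell$, every anchored $i$ satisfies

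$$d_{i,o(i)}\le r,\qquad\sum_{j\in O:\,y_j=y_i}e^{-d_{ij}}=\frac{X_i}{w_i}\le\frac1\eta. \tag{8}$$

Thus its strongest key is close, and $O$ is sparse around it. The following partition exploits both facts. It is the rounding scheme of [18], and Appendix A.3 proves the bounds we need.

**Lemma 4.** *For any $\sigma>0$, one can sample in expected polynomial time a partition of the pairs in which $i$ and $j$ are separated with probability at most $4\pi d_{ij}/\sigma$ and share a cell with probability at most $\exp(-d_{ij}^2/\sigma^2)$.*

Set

$$\sigma=4\pi r/\eta,\qquad s=\lceil e^{\sigma^2/4}/\eta^2\rceil,\qquad m=\lceil2^{11}(r/\eta)^4\log(s/\eta)\rceil.$$

Inside a cell, we enumerate short sketches of the optimal keys, which avoids enumerating the keys themselves.

**Algorithm 1: Two-Candidate Datastore Subset Selection**

1. Compute $S_1$ as in Section 4.1.
2. Sample the partition of Lemma 4, and split each cell by token.
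3. Give each pair a sketch $\xi_i\in\{\pm1\}^m$. For each coordinate independently, draw $g\sim\mathcal N(0,r^{-2}I)$ and a uniform angle $\beta$. Then give each $i$ an independent sign with mean $\cos(\langle g,z_i\rangle+\beta)$.
4. For each cell, each $1\le h\le s$, and each list $\zeta_1,\dots,\zeta_h\in\{\pm1\}^m$:
   - Divide the cell into $h$ groups by assigning $i$ to a list entry that maximizes $\langle\xi_i,\zeta\rangle$.
   - For each group, select a pair $j$ of the cell that maximizes $\sum_{i\in\text{group}}\phi(a_{ij})$.
   - Give the list cost $h$, and score it by the sum of these maxima.
5. By dynamic programming, choose at most one list per cell, with total cost at most $L$ and maximum total score. Let $S_2$ contain the pairs selected by these lists.
6. Return the better of $S_1$ and $S_2$.

**Algorithm Analysis.** The two candidates together give the following guarantee.

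**Theorem 2.** *For Euclidean distance in any dimension, Algorithm 1 returns a feasible $S$ with*

$$\mathbb Ef(S)\ge\Big(\frac e{e+1}-\epsilon\Big)\mathrm{OPT}.$$

*Its expected running time is $\exp(\exp(O_\epsilon(1+\ell^2)))$ times a polynomial in the input size.*

*Proof.* Each cell has at most $s2^{ms}$ lists, and $ms=\exp(O_\epsilon(1+\ell^2))$. This gives the time bound.

The groups are disjoint, so $f(S_2)$ is at least the optimal total score. To bound that score, take the true sketches of the members of $O$ in every cell containing between 1 and $s$ of them. This choice costs at most $L$. Its score is at least the value obtained by serving each group with the corresponding member of $O$.

Fix an anchored $i$. We bound three failure events.

First, $i$ is separated from $o(i)$ with probability at most $\eta$, by equation 8 and Lemma 4.

Second, $-x^2/\sigma^2\le\sigma^2/4-x$ for all $x$. The expected number of members of $O$ in the cell of $i$ is therefore at most

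$$\sum_{j\in O:\,y_j=y_i}e^{-d_{ij}^2/\sigma^2}\le e^{\sigma^2/4}/\eta.$$

By Markov's inequality, this number exceeds $s$ with probability at most $\eta$.

Third, fix a partition in which neither event occurs. In one sketch coordinate, the product of the signs of $i$ and $j$ has mean $\frac12e^{-d_{ij}^2/(2r^2)}$ for $j\ne i$, and mean 1 for $j=i$. If $d_{ij}>d_{i,o(i)}+\eta$, the mean for $o(i)$ exceeds the mean for $j$ by at least

$$\tfrac12e^{-1/2}\big(1-e^{-\eta^2/(2r^2)}\big)\ge\frac{\eta^2}{16r^2}.$$

The difference of the two products lies in $[-2,2]$. By Hoeffding's inequality, $\langle\xi_i,\xi_j\rangle\ge\langle\xi_i,\xi_{o(i)}\rangle$ has probability at most $\exp(-m\eta^4/(2^{11}r^4))\le\eta/s$. A union bound over the at most $s$ competitors gives failure probability at most $\eta$.

With probability at least $1-3\eta$, then, $i$ is served by a key $j$ with $a_{ij}\ge e^{-\eta}a_i^*$. By concavity, $\phi(a_{ij})\ge(1-\eta)\phi(a_i^*)$. Hence $\mathbb Ef(S_2)\ge(1-4\eta)V$. Together with equation 7,

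$$\mathbb Ef(S)\ge\frac e{e+1}\,\mathbb Ef(S_1)+\frac1{e+1}\,\mathbb Ef(S_2)\ge\Big(\frac e{e+1}-4\eta\Big)\mathrm{OPT}.\qquad\square$$

**Comparison with the Lower Bound.** Assume rETH, and fix any ratio strictly between $1-1/e$ and $e/(e+1)$. By Theorem 2 and Corollary 1, attaining it for Euclidean distance takes time $\exp(\exp(\Theta(\ell^2)))$ times a polynomial, as $\ell$ grows. Polynomial time is possible when $\ell$ is at most a small constant times $\sqrt{\log\log N}$, and impossible when that constant is large.

## 5 Related Work

### 5.1 Submodular Selection and Concave Coverage

Ding et al. [9] base their guarantee on stochastic greedy selection [19] and give no approximation lower bound. The closest tight result is due to Barman, Fawzi, and Fermé [5], who extend Feige's theorem [14] to sublinear concave functions of the number of sets covering an element. Their optimal ratio is a Poisson concavity ratio. For the function $\log(1+wx)$, it tends to $1-1/e$ as $w$ grows. With arbitrary matrices $(a_{ij})$, ratio $1-1/e+\epsilon$ is therefore NP-hard already at constant $\ell$.

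In contrast, Theorem 2 shows that Euclidean keys escape this barrier, and Theorem 1 identifies where it returns.

### 5.2 Hardness on Structured Graphs

Routing places constraint systems on de Bruijn graphs with a logarithmic loss in the gap [11], and on graphs from high-dimensional expanders with constant gap [4]. Integrality gaps are known for Unique Games on the hypercube [1]. Our arithmetization follows [3, 6]. The interpolation and power series steps in Lemma 6 follow Arora and Sudan [2] and Harsha et al. [16]. Lemma 2 uses Feige's partition gadget [14], and incidence-vector embeddings are standard in clustering hardness [8].

Our application needs a constant gap, dimension $O(\log n)$, and labels of length $2^{O(\sqrt{\log n})}$ at the same time. We therefore prove Lemma 1 in full.

### 5.3 Geometric Approximation Algorithms

Algorithm 1 borrows Poisson rounding from [12], the random partition from [18], and random Fourier features from [21]. The idea of guessing centers in a sketch space is due to Ostrovsky and Rabani [20].

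Such enumeration is normally exponential in the total number of centers. Here Lemma 3 and equation 8 confine it to cells with $\exp(O_\epsilon(1+\ell^2))$ optimal keys, however large $L$ is.

## 6 Conclusion

For the submodular datastore objective of [9] with Euclidean distance, and assuming rETH, the cost of beating $1-1/e$ by a small constant is doubly exponential in the square of the largest token loss. This is a worst-case statement. Algorithm 1 serves to show that the lower bound is tight and is not intended for deployment. We leave open whether $e/(e+1)$ can be raised within the same running time. We also leave open the exact threshold for squared distance, where we prove only the lower bound.

## A Analysis and Proofs

### A.1 Analysis of the Hypercube Constraints

A labeling that violates a constant fraction of the edges may use many different polynomials on one line. We show that a single global polynomial can still be recovered on a set large enough to verify equation 2.

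All lines and planes below are axis-parallel. Call a nonempty set *thick* if every line meeting it contains at least $\theta$ of its points.

**Lemma 5.** *Let $A$ be thick, and let $P$ have individual degrees below $\theta$. If $P$ vanishes on $A$, then $P=0$. If $P$ is constant on at least $\theta$ points of every line in direction $j$ that meets $A$, then $P$ does not depend on $x_j$.*

*Proof.* In the first case, $P$ vanishes identically on every line in direction 1 that meets $A$. Its coefficients with respect to $x_1$ therefore vanish on $A$. Repeating with $x_2,x_3,\dots$ shows that every scalar coefficient is zero. For the second claim, apply the first to the coefficients of the positive powers of $x_j$. □

**Pieces.** Suppose that $A\subseteq[q]^m$ and that, on each line, the points of $A$ are partitioned into at most $\tau$ *pieces*. An *$i$-piece* is a piece in direction $i$. A function $g:A\to\mathbb F$ is *admissible* if it agrees on each piece $\pi$ with a univariate polynomial $g_\pi$ of degree at most $b$.

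Each plane defines a bipartite graph. Its vertices are the nonempty row pieces and column pieces. Each point of $A$ in the plane is an edge joining its two pieces. The graph has at most $\nu=2q\tau$ vertices, and $\nu/\theta=2\tau^4$.

A connected component is *expanding* if every partition $(X,\bar X)$ of its vertices is crossed by at least $\theta\min(|X|,|\bar X|)$ edges. Every piece of such a component has at least $\theta$ points, so its point set is thick within the plane.

**Lemma 6.** *On an expanding component, an admissible function agrees with a bivariate polynomial of individual degrees at most $b$.*

*Proof.* The *restriction* of a polynomial $W(x,y,z)$ to a row piece $\pi$ at height $y_0$ is $W(x,y_0,g_\pi(x))$. Restrictions to column pieces are defined symmetrically. Say that $W$ *kills* a piece if its restriction is zero. We first prove the following.

> (∗) If all restrictions of $W$ have degree at most $D<\theta$, and $W$ kills more than $2\tau^4D$ pieces of the component, then it kills them all.

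Let $X$ be the set of killed pieces, and suppose that $\bar X$ is nonempty. An edge from a piece of $\bar X$ to $X$ gives a root of that piece's nonzero restriction. Hence $\theta\min(|X|,|\bar X|)\le D|\bar X|$. Since $D<\theta$, the minimum is $|X|$. It follows that $|X|\le D\nu/\theta=2\tau^4D$, which proves (∗).

*Interpolation.* Put $J=\tau^5$ and $D=2bJ=6\tau^6$. Consider polynomials of degree at most $bJ$ in each of $x,y$ and at most $J$ in $z$. They form a space of dimension $(bJ+1)^2(J+1)$, and killing one piece imposes at most $D+1$ linear conditions.

The component has at least $2\theta>bJ^2/2$ pieces. So some nonzero polynomial in this space kills $bJ^2/2=\frac32\tau^{11}$ of them. This exceeds $2\tau^4D=12\tau^{10}$, and by (∗) the polynomial kills every piece.

Among the nonzero polynomials of this space that kill every piece, choose $W$ with the least degree in $z$. By Lemma 5, this degree is positive. The characteristic exceeds $J$, so $\partial_zW\ne0$. By minimality, $\partial_zW$ fails to kill some piece $\pi$. After exchanging the axes if necessary, $\pi$ is a row piece at some height $y_0$.

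*Power series.* Write

$$W\big(x,\,y_0+Y,\,g_\pi(x)+T\big)=\sum_{u,v}c_{uv}(x)\,Y^uT^v. \tag{9}$$

Here $\deg c_{uv}\le D$, $c_{00}=0$, and $h:=c_{01}\ne0$. A series $T=\sum_{j\ge1}\gamma_jY^j$ makes equation 9 vanish exactly when, for every $j\ge1$,

$$h\gamma_j=-\sum_{2u+v\ge2}c_{uv}\sum_{\substack{j_1+\dots+j_v=j-u\\ j_1,\dots,j_v\ge1}}\gamma_{j_1}\cdots\gamma_{j_v}. \tag{10}$$

All indices on the right are below $j$, so this recurrence determines $\gamma_j\in\mathbb F(x)$ uniquely. Multiplying by $h^{2j-2}$ turns each term on the right into

$$c_{uv}\,h^{2u+v-2}\prod_{a=1}^v\big(h^{2j_a-1}\gamma_{j_a}\big).$$

By induction, $h^{2j-1}\gamma_j$ is a polynomial of degree at most $(2j-1)D$.

At least $\theta-D$ points $(x_0,y_0)$ of $\pi$ have $h(x_0)\ne0$. Let $\pi'$ be the column piece through such a point. The polynomial $g_{\pi'}(y_0+Y)-g_\pi(x_0)$ has zero constant term, and substituting it for $T$ makes equation 9 vanish at $x=x_0$. Its coefficients obey equation 10 at $x_0$, so it equals $\sum_{j=1}^b\gamma_j(x_0)Y^j$.

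*Removing denominators.* Define

$$P(x,y)=g_\pi(x)+\sum_{j=1}^b\gamma_j(x)(y-y_0)^j.$$

Then $h^{2b-1}(z-P)$ is a polynomial that kills at least $\theta-D$ column pieces. Its restrictions have degree at most $2bD=36\tau^7$. Since $\theta-D>72\tau^{11}$, (∗) shows that it kills every piece.

Thus $P(x,y_1)=g_{\pi_1}(x)$ for every row piece $\pi_1$ at height $y_1$. The row pieces have more than $b$ distinct heights. Lagrange interpolation in $y$ now shows that $P$ is a polynomial of degree at most $b$ in $x$ as well. □

**Lemma 7.** *Let $2\le m\le k$, and let $A\subseteq[q]^m$ have pieces as above and size at least $q^m/\tau$. Then some nonempty $A'\subseteq A$ meets every piece in zero or at least $\theta$ points, and every admissible function agrees on $A'$ with a polynomial of individual degrees at most $b$.*

*Proof.* While some component in some plane is not expanding, delete from $A$ the points crossing a violating partition. Pieces are always restricted to the remaining points.

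Charge $\theta$ to each vertex on the smaller side of the partition. That vertex's component in this plane at least halves, and components never grow. A plane is therefore charged at most $\theta\nu\log_2\nu$ in total. There are at most $k^2q^{m-2}$ planes, so the number of deleted points is at most

$$k^2q^{m-2}\,\theta\nu\log_2\nu=\frac{2k^2(16k+1)}{\tau^2}\,q^m<\frac{q^m}\tau.$$

Hence some points remain, and every component in every plane is expanding. Call two remaining points equivalent if a chain of intersecting pieces joins them, and let $A'$ be one equivalence class. It is a union of pieces, each with at least $\theta$ points.

Let $g$ be admissible on $A'$. For $0\le a\le b$, define $T_{i,a}g(x)$ as the coefficient of degree $a$ in $g_\pi$, where $\pi$ is the $i$-piece of $x$. Then

$$g=\sum_{a=0}^bx_i^a\,T_{i,a}g, \tag{11}$$

and $T_{i,a}g$ is constant on $i$-pieces.

Now take a $j$-piece with $j\ne i$. By Lemma 6, $g$ equals a polynomial $P(x_i,x_j)$ on the component containing this piece in its $(i,j)$-plane. On that component, $T_{i,a}g$ is the coefficient of $x_i^a$ in $P$. This has two consequences:

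- $T_{i,a}g$ is admissible.
- If $g$ is constant on $j$-pieces, then $P$ does not depend on $x_j$, by Lemma 5. So $T_{i,a}g$ is also constant on $j$-pieces.

Apply equation 11 successively for $i=1,\dots,m$. This writes $g$ as a combination of monomials with individual degrees at most $b$, whose coefficient functions are constant on all pieces. By the choice of $A'$, they are constant on $A'$. □

*Proof of Lemma 1.* Suppose that a certificate exists. Let $A_{I,i}$ at $x$ be its restriction to the line through $x_I$ in direction $i$. This labeling satisfies every edge.

Conversely, suppose that a labeling satisfies at least $59/60$ of the edges. Let $P_i(x)$ be the component of $x$ under the satisfied edges that flip bits of coordinate $i$. By F1, the number of such edges is at most $\frac12\sum_x\log_2|P_i(x)|$, out of $\frac12q^k\log_2q$. For uniform $x$ and $i$, it follows that

$$\mathbb E\big[1-\log_q|P_i(x)|\big]\le1/60.$$

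Call $i$ *good* for $x$ if $|P_i(x)|\ge q^{14/15}=q/\tau$. By Markov's inequality, at most a quarter of the pairs $(x,i)$ are not good. So at least half of the points have at least $k/2$ good directions. Since $\binom k{k/2}\le2^{k-1}$, some set $I$ of size $k/2$ consists of good directions for at least a $1/\tau$ fraction of the points.

Fix the coordinates outside $I$ so that this fraction does not decrease. The resulting points form a set $A\subseteq[q]^I$ of density at least $1/\tau$. Take the sets $P_i(x)\cap A$, for $x\in A$ and $i\in I$, as its pieces. Each line has at most $\tau$ pieces, because these components have size at least $q/\tau$.

Every point of $A$ meets a satisfied edge and so has a valid label. The common vectors $A_{I,i}(x_i)$ define functions $F,G,Q_1,\dots,Q_{k/2}$ on $A$. They are admissible, because $A_{I,i}$ is constant on each $i$-piece. By Lemma 7, they agree on a thick set $A'$ with polynomials of individual degrees at most $b$.

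By the third validity condition and Lemma 5, the polynomial $F$ depends only on the first half of the variables, and $G$ only on the second half. Equation 2 holds on $A'$, and both sides have individual degrees at most $\tau+3b<\theta$. By Lemma 5, it holds identically. We have found a certificate, so the formula is satisfiable. □

### A.2 Analysis of the Coverage Instance

*Proof of Lemma 2.* We proceed in four steps.

*A 3CNF with locations.* Encode labels by an efficiently encodable binary linear code with polynomial length and constant relative distance $\delta_0$. At each hypercube vertex, place a block of Boolean variables for one codeword.

For each edge, take a circuit that accepts two blocks exactly when they encode labels satisfying that edge. Apply F2 with $\delta=\delta_0/4$, and locate the resulting clauses and auxiliary variables at one endpoint. Duplicate whole clause lists until all edges have the same number of clauses, within a factor of two. Each location holds $2^{O(k)}$ clauses and variables, and each clause is within distance 1 of its variables.

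If the original formula is satisfiable, so is the new one. Otherwise, take any assignment and decode each block to a nearest codeword. By Lemma 1, the decoded labels violate more than $1/60$ of the edges. On a violated edge, every accepted input differs from the assignment in at least a $\delta_0/2$ fraction of one block. By F2, at least a $\gamma/120$ fraction of all clauses is violated.

*Repetition.* Fix $T$ with $1-(1-1/T)^T+3/T\le1-1/e+\epsilon/2$. By F3, choose $R$ so that the repeated game has value at most $T^{-7}$ in the unsatisfiable case.

Write $u$ for a tuple of clauses and $v$ for a tuple of variables, and call them neighbors if they can be asked together. Locate each tuple at the concatenation of its entries' locations. Neighbors are within distance $R$. All degrees, and the number of tuples at any location, are $2^{O(k)}$. Each $u$ has $7^R$ possible answers $a$. For each neighbor $v$, such an answer induces a string $\pi_{uv}(a)\in\{0,1\}^R$.

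*Weighted coverage.* Create a set for each $(u,a)$, located at $u$, and let $L$ be the number of tuples $u$. A random element $(v,u_1,\dots,u_T,\chi)$, located at $v$, is drawn as follows:

- Draw $v$ from its marginal distribution in the game.
- Draw independent uniform neighbors $u_1,\dots,u_T$ of $v$.
- Draw a uniform map $\chi:\{0,1\}^R\to\{1,\dots,T\}$.

The element belongs to the set $(u_j,a)$ whenever $\chi(\pi_{u_jv}(a))=j$. It therefore lies in at most $t=7^RT$ sets. Under a satisfying assignment, all the answers induce the same string $x$, and the set chosen for $u_{\chi(x)}$ covers the element.

In the unsatisfiable case, take any $L$ sets, and let $A_u$ be the answers chosen for $u$. Put $Y=\sum_j|A_{u_j}|$. Each $u_j$ is marginally uniform, so $\mathbb EY\le T$ and $\Pr[Y>T^2]\le1/T$.

Consider the following strategy. The player holding $u$ answers uniformly from $A_u$. The player holding $v$ draws a fresh neighbor $u'$ and returns the string induced by a uniform member of $A_{u'}$. Empty lists give arbitrary answers.

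This strategy wins with probability at most $T^{-7}$. Hence, for $j\ne j'$, the probability that $A_{u_j}$ and $A_{u_{j'}}$ both have size at most $T^2$ and induce a common string is at most $T^4\cdot T^{-7}$. By a union bound, the lists $\pi_{u_jv}(A_{u_j})$ are pairwise disjoint except with probability $2/T$.

When they are disjoint, the element is uncovered with probability at least $(1-1/T)^Y$ over $\chi$. By Jensen's inequality, the covered probability is at most $1-(1-1/T)^T+2/T$.

*Removing weights.* The element probabilities are within a factor $2^{O(k)}$ of one another, by the degree bound. Let $\mu_0$ be the smallest, and fix an integer $K\ge\max(T,7^R/\eta)$. Replace an element of probability $\mu$ by $\lceil K\mu/\mu_0\rceil$ copies.

This raises any covered fraction by at most $1/T$ and leaves $2^{O(k)}$ objects at each location. Every $u$ occurs as $u_1$ in some element, so $|\mathcal E|\ge KL\ge|\mathcal S|/\eta$. □

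### A.3 Analysis of the Random Partition

*Proof of Lemma 4.* By F4, we obtain points $u_i\in\mathbb R^D$, with $D=O(\log N)$, such that

$$d_{ij}/\sigma\le\|u_i-u_j\|\le2d_{ij}/\sigma.$$

Let $\psi(v)=\prod_a\cos^2(\pi v_a)$ on $(-\frac12,\frac12)^D$, and let $\psi=0$ elsewhere. Its integral is $2^{-D}$.

In each round, draw a uniformly shifted copy of $\mathbb Z^D$ and a uniform threshold in $(0,1)$. Each lattice point $v$ forms a new cell from the unassigned $i$ for which $\psi(v-u_i)$ exceeds the threshold. Only the lattice point nearest to $u_i$ can capture it, and capture has probability $2^{-D}$. The expected running time is therefore polynomial.

Fix $i,j$, and put $\Delta=\|u_i-u_j\|$ and $\mu_i(v)=2^D\psi(v-u_i)$. Define

$$\omega=\int\min(\mu_i,\mu_j),\qquad A=\int\sqrt{\mu_i\mu_j}.$$

In one round, the same lattice point captures both with probability $2^{-D}\omega$. At least one is captured with probability between $2^{-D}$ and $2^{-D}(2-\omega)$. They therefore share a cell with probability at most $\omega$, and are separated with probability at most $2(1-\omega)$. Moreover, $\omega\le A$, and Cauchy–Schwarz gives $1-\omega\le\sqrt{1-A^2}$.

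Direct integration gives $A=\prod_a\kappa(|u_{ia}-u_{ja}|)$, where

$$\kappa(x)=(1-x)\cos\pi x+\frac{\sin\pi x}\pi\quad(0\le x\le1),\qquad\kappa(x)=0\quad(x>1).$$

On $[0,1]$ we have $\kappa'(x)=-\pi(1-x)\sin\pi x$. This gives $\kappa(x)\ge1-\pi^2x^2/2$. It also gives $\kappa(x)\le1-\pi x^2/2$ on $[0,\frac12]$ and $\kappa(x)\le1/\pi$ on $[\frac12,1]$, so $\kappa(x)\le e^{-x^2}$ everywhere. Therefore

$$1-\pi^2\Delta^2/2\le A\le e^{-\Delta^2}.$$

The probability of sharing a cell is at most $e^{-\Delta^2}\le e^{-d_{ij}^2/\sigma^2}$. The probability of separation is at most $2\pi\Delta\le4\pi d_{ij}/\sigma$. □
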